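\documentclass[a4paper,orivec]{llncs}
\usepackage{amsmath,amssymb}

\def\ci{\perp}
\def\nci{\not\perp}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\sm{\setminus}

\begin{document}
\mainmatter

\title{Which LWF and AMP Chain Graphs Are Faithful to a Set of Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Pe\~na proved that every LWF or AMP chain graph is inclusion optimal with
respect to an intersection of independence models of directed acyclic graphs
(DAGs) under conditioning. He left open whether inclusion optimality can be
raised to faithfulness. For every chain graph, we construct the smallest
intersection that contains its independence model, even when the DAGs may be
both marginalized and conditioned. We deduce necessary and sufficient
conditions for faithfulness that can be tested in polynomial time. They can
fail on four nodes, and when they hold exponentially many DAGs may be needed.
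If only conditioning is allowed, the answer for LWF chain graphs is unchanged,
whereas the question becomes coNP-hard for AMP chain graphs.
\end{abstract}

\section{Introduction}

A chain graph (CG) encodes an independence model by means of directed and
undirected edges. The model depends on how the graph is read. Two standard
readings are the Lauritzen-Wermuth-Frydenberg (LWF) interpretation
\cite{Fry,LW} and the Andersson-Madigan-Perlman (AMP) interpretation
\cite{AMP01,LPM}. Both extend directed acyclic graphs (DAGs). A DAG describes
a causal mechanism, and one would like to know how far the independencies of
a CG can be traced back to such mechanisms.

One DAG does not always suffice. The CGs that are Markov equivalent to a DAG
are characterized in \cite{AMP97,AMP01}, and some LWF and AMP CGs are not
equivalent to any DAG even under marginalization and conditioning
\cite{Ric}, \cite[Section 9.4]{RS}. One response is to admit other
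mechanisms. The authors of \cite{LR} obtain LWF CGs from equilibria of
processes with feedback, and the authors of \cite{TSS} treat equilibrium
systems with confounding. The author of \cite{Pen14} obtains every AMP CG from
a DAG with deterministic nodes. Another response, due to Pe\~na \cite{Pen}, is
to keep ordinary DAGs but use several of them, retaining the independencies
that they share. His Theorem 1 says that every LWF or AMP CG $G$ is inclusion
optimal with respect to the intersection of two models: that of the directed
edges of $G$, and that of a DAG under conditioning which encodes the
undirected edges. This intersection may contain independencies that $G$ does
not represent, even when $G$ is $a \ra b - c$. He expressed doubt that a
better choice of DAGs could always remove the surplus. To our knowledge, the
question has not been settled since.

In this work, we determine exactly how much of the surplus can be removed.
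For every LWF or AMP CG $G$, we give an explicit set of DAGs whose
intersection $I^*(G)$ contains the model of $G$ and is contained in every
other intersection that does so. The competing DAGs may have any number of
latent and selection nodes. Ours have no selection nodes and, for LWF CGs, no
latent nodes either. We then characterize when no surplus is left. For a LWF
CG, this happens if and only if any two non-adjacent parents of a connectivity
component have a common child in or anterior to that component. For an AMP CG,
it happens if and only if a configuration that we call a bottleneck is absent.
Both conditions can fail, which confirms Pe\~na's doubt. Both also hold for
CGs that no single DAG can represent, and indeed for CGs that require
exponentially many DAGs. Finally, if latent nodes are forbidden as in
\cite{Pen}, we show that faithfulness is coNP-hard to decide for AMP CGs.

Section \ref{sec:pre} fixes the notation and states the known results that we
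use. Section \ref{sec:best} constructs $I^*(G)$ and proves that it is the best
possible. Section \ref{sec:exact} characterizes faithfulness. Section
\ref{sec:cost} proves the exponential bound and the hardness result, and
Section \ref{sec:dis} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

Graphs are finite and simple, and have node set $V$ unless we say otherwise.
Nodes are written in lower case and identified with singletons, and $xyZ$
abbreviates $\{x,y\} \cup Z$. An edge is a \emph{line} $u - v$ or an
\emph{arrow} $u \ra v$, with tail $u$ and head $v$. We write $G[U]$ for the
subgraph induced by $U$. The parents, children and neighbors (along lines) of
a set $X$ are denoted by $pa_G(X)$, $ch_G(X)$ and $ne_G(X)$, and
$bd_G(X) = pa_G(X) \cup ne_G(X)$. We drop the subscript when the graph is $G$.

A \emph{route} is a sequence of successively adjacent nodes, and a \emph{path}
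is a route without repetitions. The part of a route $\rho$ from a given
occurrence of $u$ to one of $v$ is $\rho[u,v]$. A route is \emph{descending}
if each edge is a line or a forward arrow, and \emph{strictly descending} if
each edge is a forward arrow. The set $ant_G(X)$ consists of $X$ and the nodes
with a descending path to $X$. The set $an_G(X)$ is defined likewise with
strictly descending paths. The set $de_G(x)$ consists of the nodes other than
$x$ that are reached from $x$ by a descending path. A CG is a graph in which
no closed descending route contains an arrow. Its \emph{connectivity
components}, or just components, are those of the graph formed by its lines,
and $co_G(x)$ is the component of $x$. A \emph{chain} is an ordered partition
$K_1,\ldots,K_n$ of $V$, for which we put $B_i = K_1 \cup \dots \cup K_i$. It
is \emph{consistent} with $G$ if every line lies within a block and every
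arrow points to a later block. Every CG has a consistent chain.

A \emph{section} of a route is a maximal subroute without arrows, possibly a
single node. It is a \emph{collider section} if the route has an arrow into
each of its ends. In a LWF CG, a route is \emph{$Z$-open} if the sections that
meet $Z$ are exactly the collider sections. An occurrence of $v$ in a route is
\emph{triplex} if it has the form $\ra v \la$, $\ra v\,-$ or $-\,v \la$. In an
AMP CG, a route is \emph{$Z$-open} if the occurrences of nodes of $Z$ are
exactly the triplex ones. For disjoint $X,Y,Z$, we write $X \ci_G Y | Z$ if no
$Z$-open route joins $X$ and $Y$. These statements form the independence model
$I(G)$. The two interpretations agree on DAGs, where triplex occurrences are
called colliders.

A \emph{causal model} over $V$ is an independence model $M = [I(H)]_L^S$,
where $H$ is a DAG over the disjoint union $V \cup L \cup S$, and
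$X \ci_M Y | Z$ means $X \ci_H Y | ZS$ for $X,Y,Z \subseteq V$. The nodes of
$L$ are \emph{latent} and those of $S$ are \emph{selection} nodes. When
$L = \emptyset$, we speak of a DAG under conditioning. A \emph{consensus
model} is an intersection of causal models over $V$. A CG $G$ \emph{includes}
a model $M$ if $I(G) \subseteq M$, and it is \emph{faithful} to $M$ if
$I(G) = M$. It is \emph{inclusion optimal} with respect to $M$ if it includes
$M$ and no CG $G'$ of the same interpretation has
$I(G) \subsetneq I(G') \subseteq M$.

Causal models are compositional graphoids \cite[Theorem 1]{SL}. That is, they
satisfy the graphoid properties (symmetry, decomposition, weak union,
contraction and intersection) and composition. In CG models and consensus
models, $X \ci Y | Z$ holds if and only if $x \ci y | Z$ holds for all
$x \in X$ and $y \in Y$, so it suffices to compare statements of the latter
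form. We use the following known facts.

\begin{description}
\item[F1] The moral graph $G^m$ is the undirected graph that joins two nodes
when they are adjacent in $G$ or are parents of the same component. In a LWF
CG, $X \ci_G Y | Z$ if and only if $Z$ separates $X$ from $Y$ in
$G[ant(XYZ)]^m$ \cite{Fry,Stu}. In a DAG, $x \nci y | Z$ if and only if some
path between $x$ and $y$ has its colliders in $an(Z)$ and its other nodes
outside $Z$ \cite{Lau}. Here $an(Z)$ may be replaced by $an(xyZ)$, because
skipping the colliders then still leaves a path in the moral graph.

\item[F2] If $M$ is a graphoid and $\Gamma$ is the undirected graph that joins
$u$ and $v$ when $u \nci_M v | V \sm uv$, then $I(\Gamma) \subseteq M$
\cite[Chapter 3]{Pea}.

\item[F3] Given a graphoid $M$ and a chain, there is a LWF CG that is
consistent with the chain, includes $M$, and in which the boundary of each
$x \in K_i$ is the smallest $W \subseteq B_i \sm x$ with
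$x \ci_M B_i \sm xW | W$ \cite[Lemma 1]{PSN}.

\item[F4] If $G$ is an AMP CG, then $I(G)$ is the compositional graphoid
closure of the following statements about non-adjacent nodes:
$x \ci y | pa(x)$ for $y \notin de(x)$, and
$x \ci y | ne(x) \cup pa(x \cup ne(x))$ for $y \in co(x)$
\cite[Theorems 5 and 6]{Pen14}.
\end{description}

\section{Best Justification of LWF and AMP CGs}\label{sec:best}

We begin with the DAGs. Let $G$ be a LWF CG. Call a DAG $D$ over $V$
\emph{admissible} for $G$ if
\begin{itemize}
\item whenever $u \ra v$ is in $D$, either $u \ra v$ or $u - v$ is in $G$, and
\item whenever $u \ra v \la w$ is in $D$ with $u$ and $w$ distinct and
non-adjacent in $G$, both arrows are in $G$.
\end{itemize}
Let $I^*(G)$ be the intersection of the models $I(D)$ over all admissible $D$.

Now let $G$ be an AMP CG and $\pi$ a path in it. Let $J_\pi$ be the set of
nodes that lie between two lines of $\pi$. Form $G_\pi$ from $G$ as follows.
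Delete the lines that are not on $\pi$ and the arrows with head in $J_\pi$.
Then replace each section $v_0 - \dots - v_k$ of $\pi$ with $k \geq 1$ by
\[
v_0 \la \ell \ra v_1 \ra \dots \ra v_k,
\]
where $\ell$ is a new node. Let $L_\pi$ be the set of new nodes. A node of
$J_\pi$ has a single parent in $G_\pi$, and following these parents leads to a
node of $L_\pi$, which has none. The arrows among the other nodes are arrows
of $G$. Thus $G_\pi$ is a DAG. Let $I^*(G)$ be the intersection of the models
$[I(G_\pi)]_{L_\pi}^\emptyset$ over all paths $\pi$.

\begin{theorem}\label{the:best}
Let $G$ be a LWF or AMP CG. Then
\[
I(G) \subseteq I^*(G) \subseteq M
\]
for every consensus model $M$ that $G$ includes. Moreover, $G$ is inclusion
optimal with respect to $I^*(G)$.
\end{theorem}

The proof occupies the rest of this section. The difficulty is that the DAGs
behind $M$ need not respect the arrows of $G$, and may have arbitrary extra
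nodes. We overcome it by showing in Lemma \ref{lem:del} that inclusion
survives the deletion of observed nodes from both graphs.

\begin{lemma}\label{lem:arrow}
Let $A = an(A)$, and let $\rho$ be a route in a CG whose ends and triplex
nodes are in $A$. Then both ends of every arrow of $\rho$ are in $A$.
\end{lemma}

\begin{proof}
Starting at the arrow, follow $\rho$ in its direction for as long as the edges
are arrows pointing that way. This stops at an end or a triplex node. \qed
\end{proof}

\begin{lemma}\label{lem:base}
Fix a chain consistent with a CG $G$, and a compositional graphoid $M$. If $G$
is a LWF CG, then it includes $M$ if and only if, for all $i$ and $x \in K_i$,
\begin{equation}\label{eq:1}
x \ci_M B_i \sm x \sm bd(x) \,|\, bd(x).
\end{equation}
If $G$ is an AMP CG, then it includes $M$ if and only if, for all $i$ and
$x \in K_i$,
\begin{align}
& x \ci_M B_{i-1} \sm pa(x) \,|\, pa(x), \label{eq:2}\\
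& x \ci_M K_i \sm x \sm ne(x) \,|\, B_{i-1} \cup ne(x). \label{eq:3}
\end{align}
\end{lemma}

\begin{proof}
In the LWF case, (\ref{eq:1}) is in $I(G)$ by F1. Conversely, (\ref{eq:1})
implies that the CG $G'$ given by F3 is a subgraph of $G$. Then
$I(G) \subseteq I(G') \subseteq M$.

In the AMP case, (\ref{eq:2}) is in $I(G)$ by F4. An open route contradicting
(\ref{eq:3}) has no arrow, since its tail would be in $B_{i-1}$ by Lemma
\ref{lem:arrow} with $A = B_i$. But then the second node of the route is a
non-triplex node in $ne(x)$. So (\ref{eq:3}) is in $I(G)$ too.

Conversely, assume (\ref{eq:2}) and (\ref{eq:3}). Weak union and composition
turn (\ref{eq:2}) into
\begin{equation}\label{eq:4}
T \ci_M B_{j-1} \sm Q \,|\, Q \qquad \text{for } T \subseteq K_j
\text{ and } pa(T) \subseteq Q \subseteq B_{j-1}.
\end{equation}
Fix $x \in K_i$. With $T = x \cup ne(x)$ and $Q = pa(T)$, weak union gives
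$x \ci_M B_{i-1} \sm Q | Q \cup ne(x)$. Contraction with (\ref{eq:3}) yields
the statements of the second kind in F4.

Next, let $W = V \sm x \sm de(x)$. This set contains $B_{i-1}$ and the parents
of all its members. We claim that $x \ci_M W \cap K_j | W \cap B_{j-1}$ for
all $j \geq i$. For $j > i$, this follows from (\ref{eq:4}). For $j = i$, it
reads $x \ci_M K_i \sm co(x) | B_{i-1}$, and it follows from (\ref{eq:3}) by
applying F2 to the model over $K_i$ obtained by conditioning on $B_{i-1}$.
Starting from (\ref{eq:2}), repeated contraction now gives
$x \ci_M W \sm pa(x) | pa(x)$. This yields the statements of the first kind
in F4. \qed
\end{proof}

When $G$ and $H$ are both DAGs over $V$, the next lemma can also be read off
Chickering's transformational characterization of inclusion \cite{Chi}.

\begin{lemma}\label{lem:del}
If a LWF or AMP CG $G$ includes $[I(H)]_L^S$ and $U \subseteq V$, then $G[U]$
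includes $[I(H[ULS])]_L^S$.
\end{lemma}

\begin{proof}
Let $H' = H[ULS]$. For $Z \subseteq V$, a route that is open in $H'$ given
$(Z \cap U) \cup S$ is open in $H$ given $ZS$. Therefore, for $x \in U$,
\[
x \ci_H Y \,|\, ZS \quad\Longrightarrow\quad
x \ci_{H'} Y \cap U \,|\, (Z \cap U) \cup S .
\]
A chain consistent with $G$ restricts to one consistent with $G[U]$. The
statements of Lemma \ref{lem:base} for $G[U]$ arise from those for $G$ by
intersecting every set with $U$. Hence they hold in $[I(H')]_L^S$. \qed
\end{proof}

Call a LWF CG \emph{covered} if, for every component $C$, any two distinct
non-adjacent nodes of $pa(C)$ have a common child in $ant(C)$. Every DAG is
covered. For DAGs, the next lemma and the idea of minimizing the number of
colliders are due to Geiger and Pearl \cite{GP}. We need the extension to
covered CGs in Section \ref{sec:exact}.

\begin{lemma}\label{lem:tree}
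Let $G$ be a covered LWF CG with $x \nci_G y | Z$. Then there is a path $\pi$
from $x$ to $y$ whose collider sections are single nodes $w_1,\ldots,w_k$ and
whose other nodes are outside $Z$. Moreover, there are pairwise disjoint
descending paths $\delta_1,\ldots,\delta_k$, possibly of length zero, such
that $\delta_i$ starts at $w_i$, meets $\pi$ only there, and has its last node
and no other in $Z$.
\end{lemma}

\begin{proof}
Call a route from $x$ to $y$ active if its collider sections lie in $ant(Z)$
and its other sections avoid $Z$. A $Z$-open route is active. Among the active
routes with the fewest collider sections, let $\pi$ be a shortest one. The
arrows of a route spell a word in $\ra$ and $\la$, whose factors $\ra\la$
correspond to the collider sections. Deleting letters cannot increase the
number of these factors.

Suppose that $\pi$ contains $a \ra v_1 - \dots - v_r \la b$ with $r \geq 2$.
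If $a$ and $b$ are distinct and non-adjacent, replace the section by a common
child in $ant(v_1) \subseteq ant(Z)$. If they are equal or adjacent, pass
directly from $a$ to $b$. The sections of $a$ and $b$ avoid $Z$ and lie in
$ant(Z)$, so they may take either role. In both cases we get a shorter active
route with no more collider sections. Hence the collider sections are single
nodes $w_1,\ldots,w_k$, which we number from $x$ to $y$.

Suppose that a node $v$ occurs twice, and cut out the part in between. If
$v \in Z$, it is still a collider section by itself. If $v \notin Z$, its new
section avoids $Z$. If that section is a collider section, then $\pi$ descends
from the first occurrence of $v$ to some $w_i$, so $v \in ant(Z)$. Again the
choice of $\pi$ is contradicted. Hence $\pi$ is a path.

Let $\delta_i$ be a shortest descending path from $w_i$ to $Z$. If $\delta_i$
and $\delta_j$ share a node $t$ and $i<j$, replace $\pi[w_i,w_j]$ by
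$\delta_i[w_i,t]\,\delta_j[t,w_j]$. The new part has just one collider
section. That section contains $t$, and no other node of the new part can be
in $Z$. The result is active and has fewer collider sections, which is
impossible.

Finally, suppose that $\delta_i$ meets $\pi$ at $t \neq w_i$, say after $w_i$.
By the previous paragraph $t$ is no $w_j$, so its section in $\pi$ avoids $Z$,
and so does $\delta_i[w_i,t]$. Thus replacing $\pi[w_i,t]$ by
$\delta_i[w_i,t]$ gives an active route. It loses the collider section $w_i$
and can gain only the section of $t$. By minimality, it does gain that one,
and no $w_j$ lies on $\pi$ between $w_i$ and $t$. Hence the first arrow of
$\pi$ after $t$ points backward, and then so does every arrow of $\pi[w_i,t]$.
There is at least one such arrow, namely the one into $w_i$. So
$\delta_i[w_i,t]\,\pi[t,w_i]$ is a closed descending route with an arrow,
a contradiction. \qed
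\end{proof}

\begin{lemma}\label{lem:lwf}
Let a LWF CG $G$ include $M = [I(H)]_L^S$, and let $x \nci_M y | Z$. Then
$x \nci_D y | Z$ for some DAG $D$ that is admissible for $G$.
\end{lemma}

\begin{proof}
We use induction on $|V|$. A DAG that is admissible for $G[U]$ becomes
admissible for $G$ when the missing nodes are added as isolated nodes. Let $C$
be a component of $G$ without children. If $C$ is disjoint from $xyZ$, we
apply the induction hypothesis to $G[V \sm C]$, which includes
$[I(H)]_{L \cup C}^S$ by F1. So assume that $C$ meets $xyZ$.

Apply Lemma \ref{lem:tree} to $x \nci_H y | ZS$. Let $\rho$ be the route in
$H$ that follows $\pi$ and, at each $w_i$, goes down $\delta_i$ and back. It
is $ZS$-open, and no node of $xyZ$ occurs twice in it. We note the following.

\smallskip
\noindent $(*)$ \emph{Let $u \in C$ and $v \in V \sm u$ occur in $\rho$ with
no node of $V \sm Z$ strictly between them. Then $v \ra u$ or $v - u$ is
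in $G$.}
\smallskip

\noindent Indeed, $\rho[u,v]$ is open given $(V \sm uv) \cup S$. Thus
$u \nci_G v | V \sm uv$, so $u$ and $v$ are adjacent in $G^m$. Since $u$ has
no children, $(*)$ follows.

\emph{Case 1: $C$ contains $x$ or $y$,} say $x$. Let $b$ be the next node of
$V \sm Z$ in $\rho$. By $(*)$, the arrow $b \ra x$ is allowed in an admissible
DAG. If $b = y$, this arrow alone gives $D$. Otherwise, $\rho[b,y]$ avoids
$x$. Lemma \ref{lem:del} and induction give a DAG $D'$, admissible for
$G[V \sm x]$, with $b \nci_{D'} y | Z$. Add $b \ra x$ to it.

In the remaining cases, there is a node $c \in C \cap Z$. If $\rho$ avoids
$c$, apply Lemma \ref{lem:del} and induction to $G[V \sm c]$ and $Z \sm c$.
Otherwise, $c$ is the last node of some $\delta_i$.

\emph{Case 2: $\delta_i$ contains a node of $V \sm c$.} Let $a$ be the last
such node, and let $Z' = (Z \sm c) \cup a$. Making $\rho$ turn back at $a$
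gives a $Z'S$-open route that avoids $c$. Lemma \ref{lem:del} and induction
give a DAG $D'$, admissible for $G[V \sm c]$, with a $Z'$-open route between
$x$ and $y$. Add $a \ra c$ to $D'$, as $(*)$ allows. Replacing each occurrence
of $a$ by $a \ra c \la a$ makes the route $Z$-open.

\emph{Case 3: $c$ is the only node of $V$ in $\delta_i$.} Let $a$ and $b$ be
the nearest occurrences of nodes of $V \sm Z$ before and after $c$ in $\rho$.
The routes $\rho[x,a]$ and $\rho[b,y]$ are disjoint and avoid $c$. Let $U_1$
and $U_2$ be their sets of nodes in $V$. Lemma \ref{lem:del} and induction
give a DAG $D_1$, admissible for $G[U_1]$, with a $(Z \cap U_1)$-open route
from $x$ to $a$. (If $a = x$, take the single node.) Likewise, we get $D_2$
over $U_2$ with a $(Z \cap U_2)$-open route from $b$ to $y$. Let $D$ consist
of $D_1$, $D_2$ and $a \ra c \la b$. Then $x \nci_D y | Z$. By $(*)$, both $a$
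and $b$ are in $bd(c)$. If they are non-adjacent in $G$, then $(*)$ also shows
that neither is in $C$, so $a \ra c \la b$ is in $G$. Thus $D$ is
admissible. \qed
\end{proof}

We turn to AMP CGs. Given $x$, $y$ and $Z$, call a route between $x$ and $y$
\emph{plain} if all its triplex nodes are in $an(xyZ)$, and every node of $Z$
on it occurs just once and is triplex. Compared with the path criterion for
AMP CGs \cite{LPM,Pen14}, the essential change is that a node of $Z$ is never
allowed between two lines.

A plain route can be shortened to a plain path by cutting out closed
subroutes. Indeed, a repeated node is outside $Z$. If a cut makes it triplex,
then it is the head of an arrow of the route, so it is in $an(xyZ)$ by Lemma
\ref{lem:arrow}.

\begin{lemma}\label{lem:amp1}
Let an AMP CG $G$ include $M = [I(H)]_L^S$, and let $x \nci_M y | Z$. Then $G$
has a plain path between $x$ and $y$.
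\end{lemma}

\begin{proof}
Let $A = an_G(xyZ)$, and let $\rho$ be a shortest $ZS$-open route from $x$ to
$y$ in $H$. No node of $Z$ occurs twice in $\rho$, since the part between two
collider occurrences could be cut out. Let $x = u_0,\ldots,u_m = y$ be the
successive occurrences in $\rho$ of nodes of $A \sm Z$. Let $Z_i$ be the set
of nodes of $Z$ in $\rho[u_{i-1},u_i]$. The sets $Z_i$ are pairwise disjoint.

For each $i$ with $u_{i-1} \neq u_i$, put
$U_i = (V \sm A) \cup Z_i \cup \{u_{i-1},u_i\}$. The route
$\rho[u_{i-1},u_i]$ is $Z_iS$-open in $H[U_iLS]$. By Lemma \ref{lem:del},
$G[U_i]$ has a $Z_i$-open route from $u_{i-1}$ to $u_i$. Let $\tau_i$ be a
shortest one, so that $u_{i-1}$ and $u_i$ occur only at its ends. By Lemma
\ref{lem:arrow}, the tail of any arrow of $\tau_i$ is in $A \cap U_i$. Being
non-triplex, it is not in $Z_i$, so it is an end of $\tau_i$. If some
$z \in Z_i$ occurred twice in $\tau_i$, both occurrences would be heads of
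arrows, and $u_{i-1} \ra z \la u_i$ would be a shorter open route. So no node
of $Z_i$ occurs twice.

Concatenate the routes $\tau_i$. The junctions are in $A \sm Z$, and
$U_i \cap Z = Z_i$. Hence the result is a plain route, and we can shorten it
to a plain path. \qed
\end{proof}

\begin{lemma}\label{lem:amp2}
An AMP CG $G$ includes $[I(G_\pi)]_{L_\pi}^\emptyset$ for every path $\pi$. If
$G$ has a plain path for $x$, $y$ and $Z$, then $x \nci_{G_\pi} y | Z$ for
some $\pi$.
\end{lemma}

\begin{proof}
A path in $G_\pi$ between nodes of $V$ becomes a path in $G$ when the lines of
$\pi$ are restored. Under this correspondence, colliders are the same as
triplex nodes. To see it, note that a node of $J_\pi$ is neither, because it
has one parent in $G_\pi$ and the arrows of $G$ into it were deleted. Any
other node of $V$ meets at most one line of $\pi$, and that line became an
arrow into it. Note also that a strictly descending path of $G_\pi$ that
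starts in $V \sm J_\pi$ uses only arrows of $G$.

Let $u \nci_{G_\pi} v | W$ with $uvW \subseteq V$. By F1 and the above, $G$
has a path between $u$ and $v$ with its triplex nodes in $an_G(W)$ and its
other nodes outside $W$. At each triplex node, insert a trip down and back
along a shortest strictly descending path to $W$. This gives a $W$-open route
in $G$, and proves the first claim.

For the second claim, let $\pi$ be a plain path with the fewest lines. Let $t$
be a triplex node of $\pi$, and $\delta$ a shortest strictly descending path
in $G$ from $t$ to $xyZ$. Suppose that $\delta$ contains some $q \in J_\pi$,
say after $t$ on $\pi$. As $q \notin Z$, the path $\delta[t,q]$ avoids $Z$.
Then $\pi[x,t]\,\delta[t,q]\,\pi[q,y]$ is a plain route. It has fewer lines
than $\pi$, because the line before $q$ is dropped. Shortening it to a plain
path gives a contradiction. So $\delta$ is a path of $G_\pi$. Hence the path
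of $G_\pi$ that corresponds to $\pi$ has its colliders in $an_{G_\pi}(xyZ)$
and its other nodes outside $Z$, and F1 applies. \qed
\end{proof}

\begin{proof}[of Theorem \ref{the:best}]
Let $G$ be a LWF CG and $D$ admissible for it. For every $W \subseteq V$, we
have $an_D(W) \subseteq ant_G(W)$, and $D[an_D(W)]^m$ is a subgraph of
$G[ant_G(W)]^m$. Thus $I(G) \subseteq I^*(G)$ by F1. For an AMP CG, the same
inclusion is given by Lemma \ref{lem:amp2}.

Let $G$ include a consensus model $M$, and let $x \nci_M y | Z$. This
dependence holds in one of the causal models that define $M$, and $G$ includes
that model. By Lemma \ref{lem:lwf}, or by Lemmas \ref{lem:amp1} and
\ref{lem:amp2}, the dependence holds in $I^*(G)$. Hence $I^*(G) \subseteq M$.

By \cite[Theorem 1]{Pen}, $G$ is inclusion optimal with respect to some
consensus model $M$. It is then inclusion optimal with respect to every model
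between $I(G)$ and $M$, and $I^*(G)$ is such a model. \qed
\end{proof}

For AMP CGs, Lemmas \ref{lem:amp1} and \ref{lem:amp2} also provide a
separation criterion: $x \ci y | Z$ is in $I^*(G)$ if and only if $G$ has no
plain path for $x$, $y$ and $Z$.

\section{Exact Justification of LWF and AMP CGs}\label{sec:exact}

By Theorem \ref{the:best}, a CG is faithful to some consensus model if and
only if $I(G) = I^*(G)$. The next two theorems express this equality in terms
of the graph.

\begin{theorem}\label{the:lwf}
The following are equivalent for a LWF CG $G$.
\begin{enumerate}
\item[(i)] $G$ is faithful to a consensus model.
\item[(ii)] $G$ is faithful to an intersection of models of DAGs under
conditioning.
\item[(iii)] $G$ is faithful to an intersection of models of DAGs over $V$.
\item[(iv)] $G$ is covered.
\end{enumerate}
\end{theorem}

\begin{proof}
Admissible DAGs have no extra nodes, so each of (i)--(iii) is equivalent to
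$I(G) = I^*(G)$ by Theorem \ref{the:best}.

Suppose that $G$ is not covered. Take a component $C$ and non-adjacent
$a,b \in pa(C)$ with no common child in $A = ant(C)$. Then
$a \nci_G b | A \sm ab$ by F1. If $D$ is admissible, then $an_D(A) = A$, and
$a$ and $b$ are non-adjacent and have no common child in $D[A]$. So
$a \ci b | A \sm ab$ is in $I^*(G)$.

Suppose that $G$ is covered and $x \nci_G y | Z$. The paths of Lemma
\ref{lem:tree} form a tree. Orient the lines of each $\delta_i$ away from
$w_i$. Orient each section of $\pi$ from one end to the other, starting at the
end where an arrow of $\pi$ enters it, if there is one. In the resulting DAG
$D$, only the nodes $w_i$ have two parents, and both their incoming arrows are
in $G$. So $D$ is admissible, and $x \nci_D y | Z$ by F1. Hence
$I^*(G) = I(G)$. \qed
\end{proof}

One consequence is that selection bias, on which the construction of
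\cite{Pen} relies, adds nothing to what intersections can express.

\begin{corollary}\label{cor:sel}
Every intersection of models of DAGs under conditioning is an intersection of
models of DAGs over $V$.
\end{corollary}

\begin{proof}
It suffices to treat one model $[I(H)]_\emptyset^S$. We use the usual graph
for conditioning, cf.\ \cite{RS}. Let $R = an_H(S) \sm S$. Let the LWF CG $G$
have the lines of $H[an_H(S)]^m$ within $R$, and the arrows of $H[V]$ with
head outside $R$. For $W \subseteq V$, deleting $S$ from $H[an_H(WS)]^m$
leaves the disjoint union of $G[ant_G(W)]^m$ and some components of $G[R]$.
So $I(G) = [I(H)]_\emptyset^S$ by F1. Every component of $G$ that has a parent
is a single node. Hence $G$ is covered, and Theorem \ref{the:lwf}
applies. \qed
\end{proof}

For a node $p$, a \emph{$p$-path} is a path of lines whose inner nodes, if
any, are children of $p$ and whose two ends are not. A \emph{bottleneck}
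consists of nodes $p,a,b,c$ such that some $p$-path joins $a$ and $c$, and $b$
is an inner node of every $p$-path that joins them. A chordless $p$-path with
an inner node, together with $p$, is one of the biflags of \cite{AMP01}. Such
a biflag need not give a bottleneck. For example, the cycle
$a - b - c - d - a$ with $p \ra b$ and $p \ra d$ has none.

\begin{theorem}\label{the:amp}
The following are equivalent for an AMP CG $G$.
\begin{enumerate}
\item[(i)] $G$ is faithful to a consensus model.
\item[(ii)] $G$ is faithful to an intersection of causal models without
selection nodes.
\item[(iii)] $G$ has no bottleneck.
\end{enumerate}
\end{theorem}

\begin{proof}
By Section \ref{sec:best}, each of (i) and (ii) holds if and only if there is
a plain path whenever $x \nci_G y | Z$.

Let $p,a,b,c$ be a bottleneck. Put $C = co(b)$, $N = (ch(p) \cap C) \sm b$ and
$Z = ant(C) \sm N \sm \{p,a,c\}$. Take a $p$-path between $a$ and $c$, and
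replace $b$ by $b \la p \ra b$. The result is $Z$-open, so $a \nci_G c | Z$.
Suppose that there is a plain path $\pi$ between $a$ and $c$. No node of $C$
has a child in $ant(C)$, so $an(acZ) = Z \cup \{p,a,c\}$. By Lemma
\ref{lem:arrow}, every arrow of $\pi$ therefore has tail $p$. If $\pi$ has no
arrow, then its inner nodes are in $N$, so it is a $p$-path that avoids $b$.
This is excluded. Otherwise, $\pi$ has the form
$a - \dots - d \la p \ra d' - \dots - c$. Here $d$ and $d'$ are triplex nodes,
since $a$ and $c$ are not children of $p$. But the only child of $p$ in
$C \cap an(acZ)$ is $b$, and $d \neq d'$. So there is no plain path.

Conversely, assume that there is no bottleneck. Let $x \nci_G y | Z$ and
$A = an(xyZ)$. Call a path from $x$ to $y$ \emph{weak} if its triplex nodes
are in $A$, and each of its non-triplex nodes in $Z$ lies between two lines
and has a parent outside $Z$. Call the latter nodes \emph{exceptional}. Any
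path from $x$ to $y$ made of edges of a $Z$-open route between them is weak.
Indeed, its triplex nodes are in $A$ by Lemma \ref{lem:arrow}, and a node of
$Z$ on the route is the head of some arrow of the route and the tail of none.

Let $\pi$ be a weak path with the fewest exceptional nodes. If it has none, it
is plain. So suppose that $b$ is exceptional, and let $p \in pa(b) \sm Z$.

First, $p$ is not on $\pi$. If it were, say before $b$, then replacing
$\pi[p,b]$ by $p \ra b$ would give a weak path with fewer exceptional nodes.

Second, no child $d \neq b$ of $p$ on $\pi$ is in $A$. If it were, say before
$b$, replace $\pi[d,b]$ by $d \la p \ra b$. Either $d$ is now triplex, which
is allowed, or it is $x$ or the tail of the preceding edge, and then
$d \notin Z$. Again we would get a weak path with fewer exceptional nodes. It
follows by Lemma \ref{lem:arrow} that every child of $p$ on $\pi$ is an inner
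node that lies between two lines.

Let $a$ and $c$ be the nearest nodes before and after $b$ on $\pi$ that are
not children of $p$. Then $\pi[a,c]$ is a $p$-path. As there is no bottleneck,
some $p$-path from $a$ to $c$ avoids $b$. It has a subpath $\sigma$ that
starts at a node $a'$ of $\pi$ before $b$, ends at a node $c'$ of $\pi$ after
$b$, and has no inner node on $\pi$. The node $a'$ is either $a$ or a child of
$p$, so the edge of $\pi$ that leaves it toward $b$ is a line. The same holds
for $c'$. Thus switching between $\pi$ and $\sigma$ at $a'$ or $c'$ does not
change whether these nodes are triplex or exceptional.

If no inner node of $\sigma$ is in $Z$, replace $\pi[a',c']$ by $\sigma$.
Otherwise, let $d$ be the first inner node of $\sigma$ in $Z$, and replace
$\pi[a',b]$ by $\sigma[a',d]$ followed by $d \la p \ra b$. In both cases we
obtain a weak path with fewer exceptional nodes, a contradiction. \qed
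\end{proof}

Both criteria can be checked in polynomial time, by running reachability tests
for each triple or quadruple of nodes. The LWF CG $a \ra b - c \la d$ is not
covered, and the AMP CG formed by $a - b - c$ and $p \ra b$ has a bottleneck.
Small graphs of this kind were known not to arise from one causal model
\cite{Ric,RS}. We now see that they do not arise from any set of causal
models. On the other hand, $a \ra b - c$ meets both criteria, so
$I^*(G) = I(G)$ for it. The intersection used in \cite{Pen} is strictly larger
for this graph, as it contains both $a \ci c | \emptyset$ and $a \ci c | b$.

\section{Cost of an Exact Justification}\label{sec:cost}

Two DAGs always suffice for inclusion optimality \cite{Pen}. If a CG with $n$
nodes is faithful to a consensus model, then $n^2 2^n$ DAGs suffice for
faithfulness, one for each dependence $x \nci y | Z$. The next theorem shows
that exponential growth cannot be avoided.

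\begin{theorem}\label{the:many}
For each $k \geq 1$, there is a CG with $7k-1$ nodes that has the following
properties under both interpretations. It is faithful to an intersection of
models of DAGs over $V$. It is not faithful to any intersection of fewer than
$(4/3)^k$ causal models.
\end{theorem}

\begin{proof}
For $1 \leq i \leq k$, let $Q_i = \{a_i,b_i,c_i,d_i\}$ and
$V_i = Q_i \cup \{s_i,t_i\}$. Let $G$ have the cycle
$s_i - c_i - t_i - d_i - s_i$, and arrows from both $a_i$ and $b_i$ to all
four nodes of the cycle. For $i < k$, add a node $m_i$ with
$t_i \ra m_i \la s_{i+1}$. There is no induced subgraph $u \ra v - w$, so the
two interpretations agree \cite{AMP01}. As $G$ is covered, the first property
follows from Theorem \ref{the:lwf}.

For $q \in Q_1 \times \dots \times Q_k$, let
$Z_q = V \sm \bigcup_i \{s_i,q_i,t_i\}$. Deleting $Z_q$ from $G^m$ leaves
exactly the path $s_1,q_1,t_1,s_2,\ldots,t_k$. Thus $s_1 \nci_G t_k | Z_q$. It
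suffices to show that a causal model $M = [I(H)]_L^S$ included by $G$ has at
most $3^k$ of these $4^k$ dependencies.

For $u,v \in V_i$, write $u \sim v$ if $u \nci_M v | V_i \sm uv$. Suppose that
$s_1 \nci_M t_k | Z_q$. The graph $\Gamma$ of F2 is a subgraph of $G^m$, so it
must contain the whole path above. Moreover,
$q_i \ci_G V \sm V_i | V_i \sm q_i$. If $q_i \not\sim s_i$, then contraction
and weak union would give $q_i \ci_M s_i | V \sm q_i s_i$, although $q_i$ and
$s_i$ are adjacent in $\Gamma$. The same applies to $t_i$. Hence
$s_i \sim q_i \sim t_i$ for all $i$.

It remains to show that, for each $i$, this fails for at least one of the four
choices of $q_i$. Assume otherwise. The separations in $G$ give
$s_i \not\sim t_i$ and $c_i \not\sim d_i$. So, for every $v \in V_i$, there
are distinct $u,w \in V_i$ with $u \sim v \sim w$ and $u \not\sim w$.

Suppose that $V_i \not\subseteq an_H(S)$. Let $v$ be the last node of
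$V_i \sm an_H(S)$ in a topological order of $H$, and take $u,w$ as above.
Choose open routes in $H$ that witness $u \sim v$ and $v \sim w$, neither of
which revisits its ends. No strictly descending path leads from $v$ to another
node of $V_i \cup S$, so both routes have an arrow into $v$. In their
concatenation, the inner occurrences of nodes of $V_i \cup S$ are exactly the
colliders. A shortest subroute between $u$ and $w$ then witnesses $u \sim w$,
a contradiction.

So $V_i \subseteq an_H(S)$. By F1, the statements of $M$ within $V_i$ are then
the separations in one undirected graph, namely $H[an_H(S)]^m$ with $S$
deleted. As $a_i \sim s_i \sim b_i$, this graph connects $a_i$ and $b_i$. That
contradicts $a_i \ci_G b_i | \emptyset$. \qed
\end{proof}

Theorem \ref{the:amp} uses latent nodes, which the construction of \cite{Pen}
does not. Without them, the absence of bottlenecks is still necessary but no
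longer sufficient. The next theorem shows that no efficiently testable
condition can take its place unless P${}={}$NP. The reason is that an observed
node can stand in for a latent one, and a dependence may need more stand-ins
than there are.

\begin{theorem}\label{the:hard}
It is coNP-hard to decide whether an AMP CG is faithful to an intersection of
models of DAGs under conditioning. This holds even when every component has at
most two nodes.
\end{theorem}

\begin{proof}
Let $F$ be an undirected graph with node set $N$, and let $k \geq 0$. Replace
each edge $e = uv$ of $F$ by $u \ra e_u - e_v \la v$, where $e_u$ and $e_v$
are new nodes. Call the resulting CG $G_0$ and its node set $V_0$. Obtain $G$
by adding nodes $R = \{r_1,\ldots,r_k\}$ with
$pa(r_j) = V_0 \cup \{r_1,\ldots,r_{j-1}\}$. We show that $G$ has the property
in question if and only if $F$ has no path with more than $k$ edges. With
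$k = |N|-2$, the theorem then follows from the NP-completeness of the
Hamiltonian path problem \cite{GJ}.

Assume first that $F$ has no such path, and let $x \nci_G y | Z$. We need a
DAG $D$ over $V$ with $I(G) \subseteq I(D)$ and $x \nci_D y | Z$. If $xyZ$
meets $R$, then $G$ contains an arrow between $x$ and $y$, or a path
$x \ra r_j \la y$ with $r_j \in Z$. This subgraph serves as $D$. In
particular, no separation between two nodes in $G$ involves $R$.

Now let $xyZ \subseteq V_0$, and take a weak path $\pi$ as in the proof of
Theorem \ref{the:amp}. It lies in $G_0$ by Lemma \ref{lem:arrow}. It has no
exceptional node, because no node meets two lines. Its triplex nodes are in
$Z$, because they have no children in $G_0$. The edges $e = uv$ for which
$\pi$ contains all of $u \ra e_u - e_v \la v$ form a path in $F$, so there are
at most $k$ of them. For each one, replace $e_u - e_v$ by
$e_u \la r_j \ra e_v$, using a different $r_j$ each time. Any other line of
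$\pi$ contains an end of $\pi$, and we orient it away from such an end. Let
$D$ be the resulting oriented path, with all other nodes isolated. Its
colliders are the triplex nodes of $\pi$, and they have no children. So, for
$stW \subseteq V_0$, we have $s \nci_D t | W$ exactly when $s$ and $t$ are on
$\pi$ and $\pi[s,t]$ is $W$-open in $G$. Hence $D$ is as required.

Assume now that $F$ has a path $P$ from $x$ to $y$ with more than $k$ edges.
Let $Z$ consist of the nodes $e_u,e_v$ for the edges $e = uv$ of $P$. Then
$x \nci_G y | Z$. Suppose that $G$ includes $[I(H)]_\emptyset^S$ and that $H$
has a $ZS$-open route $\rho$ from $x$ to $y$. Call two distinct nodes of $V_0$
\emph{linked} if $H$ has an $S$-open route between them with all inner nodes
in $R \cup S$. Linked nodes are dependent given every subset of the rest of
$V_0$, so they are adjacent in $G_0$ by F4.

Consequently, the occurrences in $\rho$ of nodes of $V_0$ trace a route in
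$G_0$, once immediate repetitions are merged. Whenever the next node of $N$
after $u \in N$ on this route is some $v \neq u$, the pair $e = uv$ is an edge
of $F$, and only $e_u$ and $e_v$ are visited in between. This $e$ belongs to
$P$. Otherwise, the corresponding part of $\rho$ would avoid $Z$ and be
$S$-open, contradicting $u \ci_G v | \emptyset$. Since the route leads from
$x$ to $y$, it crosses every edge of $P$ in this way.

Hence, for each edge $e = uv$ of $P$, some subroute of $\rho$ joins $e_u$ and
$e_v$ and has all inner nodes in $R \cup S$. As $e_u \in Z$ is a collider in
$\rho$, the node next to it in this subroute is a parent of $e_u$ in $H$. That
node is not a collider there, so it is outside $ZS$ and belongs to $R$. Since
$P$ has more than $k$ edges, two different edges yield the same node of $R$.
Two nodes created for different edges of $F$ are then linked through this
common parent. They are not adjacent in $G_0$, a contradiction. So
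$x \ci y | Z$ holds in every model $[I(H)]_\emptyset^S$ that $G$ includes, and
$G$ is faithful to no intersection of such models. \qed
\end{proof}

When $F$ is one edge and $k = 0$, the graph in this proof is
$a \ra b - c \la d$. Thus the example that prompted the question in \cite{Pen}
is not faithful to any intersection of models of DAGs under conditioning,
whichever interpretation is used.

\section{Discussion}\label{sec:dis}

We have found the limit of justifying CGs by sets of causal models. Each LWF
or AMP CG includes a smallest consensus model, which is produced by an
explicit set of DAGs without selection bias. That model equals the model of
the CG exactly for covered LWF CGs and for AMP CGs without bottlenecks. For
any other CG, the proofs of Theorems \ref{the:lwf} and \ref{the:amp} exhibit a
dependence that no causal model can have while satisfying the independencies
of the CG. An exact account of such a CG needs a further ingredient, such as
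the equilibria of \cite{LR} or the deterministic nodes of \cite{Pen14}.

Two questions remain. For AMP CGs and conditioning alone, we have proved
hardness but have not found the exact complexity. Corollary \ref{cor:sel} and
Lemma \ref{lem:base} place the problem in $\Pi_2^p$, since each dependence can
be certified by one DAG over $V$. Also, our results concern independence
models, as those of \cite{Pen} do. It would be interesting to know which
probability distributions can be obtained by combining the DAGs constructed
here.

\begin{thebibliography}{99}

\bibitem{AMP97} Andersson, S.A., Madigan, D., Perlman, M.D.: On the Markov
equivalence of chain graphs, undirected graphs, and acyclic digraphs. Scand.
J. Statist. 24, 81--102 (1997)

\bibitem{AMP01} Andersson, S.A., Madigan, D., Perlman, M.D.: Alternative
Markov properties for chain graphs. Scand. J. Statist. 28, 33--85 (2001)

\bibitem{Chi} Chickering, D.M.: Optimal structure identification with greedy
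search. J. Mach. Learn. Res. 3, 507--554 (2002)

\bibitem{Fry} Frydenberg, M.: The chain graph Markov property. Scand. J.
Statist. 17, 333--353 (1990)

\bibitem{GJ} Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman
(1979)

\bibitem{GP} Geiger, D., Pearl, J.: On the logic of causal models. In: Proc.
4th Workshop on Uncertainty in Artificial Intelligence (1988). arXiv:1304.2355

\bibitem{Lau} Lauritzen, S.L.: Graphical Models. Oxford University Press
(1996)

\bibitem{LR} Lauritzen, S.L., Richardson, T.S.: Chain graph models and their
causal interpretations. J. R. Stat. Soc. B 64, 321--348 (2002)

\bibitem{LW} Lauritzen, S.L., Wermuth, N.: Graphical models for associations
between variables, some of which are qualitative and some quantitative. Ann.
Statist. 17, 31--57 (1989)

\bibitem{LPM} Levitz, M., Perlman, M.D., Madigan, D.: Separation and
completeness properties for AMP chain graph Markov models. Ann. Statist. 29,
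1751--1784 (2001)

\bibitem{Pea} Pearl, J.: Probabilistic Reasoning in Intelligent Systems.
Morgan Kaufmann (1988)

\bibitem{Pen} Pe\~na, J.M.: Every LWF and AMP chain graph originates from a
set of causal models. arXiv:1312.2967 (2013)

\bibitem{Pen14} Pe\~na, J.M.: Marginal AMP chain graphs. Int. J. Approx.
Reason. 55, 1185--1206 (2014). arXiv:1305.0751

\bibitem{PSN} Pe\~na, J.M., Sonntag, D., Nielsen, J.D.: An inclusion optimal
algorithm for chain graph structure learning. In: Proc. 17th International
Conference on Artificial Intelligence and Statistics (2014)

\bibitem{Ric} Richardson, T.S.: Chain graphs and symmetric associations. In:
Jordan, M.I. (ed.) Learning in Graphical Models. Kluwer (1998)

\bibitem{RS} Richardson, T., Spirtes, P.: Ancestral graph Markov models. Ann.
Statist. 30, 962--1030 (2002)

\bibitem{SL} Sadeghi, K., Lauritzen, S.L.: Markov properties for mixed graphs.
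Bernoulli 20, 676--696 (2014)

\bibitem{Stu} Studen\'y, M.: Bayesian networks from the point of view of chain
graphs. In: Proc. 14th Conference on Uncertainty in Artificial Intelligence
(1998)

\bibitem{TSS} Teh, K.Z., Sadeghi, K., Soo, T.: Interpretable causal graphical
models for equilibrium systems with confounding. arXiv:2603.24859 (2026)

\end{thebibliography}

\end{document}
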